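# Stable Linear Approximations to Dynamic Programming without Euclidean Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic value iteration scheme of Van Roy and Tsitsiklis (1995), whose convergence theorem requires the dynamic programming operator to be a Euclidean contraction on a linear class of functions. We keep their update, allow the sampling distribution to be chosen, and replace contraction by an inequality that need only hold at one state. This condition is necessary and sufficient for a single distribution to stabilize an architecture together with its subspaces and recenterings. It also gives a smaller error bound. A state-by-state test produces the distribution explicitly, with maximum norm bounds and a rate independent of the number of states. On grids, the test covers polynomials of any degree and arbitrary dynamics, provided that the effect of the control is local. The required side length does not depend on the dimension, and for a class of queuing networks it is unrestricted.

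## 1 INTRODUCTION

Large stochastic control problems are often attacked by fitting a few parameters to the cost-to-go function while running value iteration. The resulting algorithms are simple, but they can diverge even when the cost-to-go function is exactly representable.

Stability is known for interpolative architectures [Gordon, 1995; Tsitsiklis and Van Roy, 1996]. For general linear architectures, Van Roy and Tsitsiklis (1995) prove convergence under uniform sampling, assuming Euclidean contraction. Their example is an affine architecture on a sufficiently wide grid with nearest-neighbor transitions.

Later work has followed two lines. The first fixes a sampling distribution and tests it for stability. Melo, Meyn and Ribeiro (2008) and Chen et al. (2022) give quadratic tests for Q-learning, and the latter note that their test is almost necessary when there is one feature. Lee and Lim (2026) use the joint spectral radius of the matrices associated with all policies.

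The second line chooses the distribution. For a fixed policy, one can use the stationary distribution [Tsitsiklis and Van Roy, 1997], a discounted occupancy measure [Sutton, Mahmood and White, 2016], or a solution of a matrix inequality [Kolter, 2011]. The first choice extends to optimal stopping [Tsitsiklis and Van Roy, 1999]. For control, van der Laan and Kallus (2026) obtain local contraction by occupancy weighting. They make it global by annealing, assuming good approximation along the annealing path.

In this paper, we determine when one fixed distribution makes the original update globally stable for a control problem, in the robust sense provided by the 1995 theorem. That theorem follows as a special case. We then construct such distributions from an auxiliary Markov chain, without knowledge of the costs. Our examples include problems on which uniform sampling fails, and problems on which uniform sampling converges although every test that requires all policies to be stable rejects it.

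## 2 MARKOV DECISION PROBLEMS

The state space is $S=\{1,\dots,n\}$, the action sets $U(i)$ are finite, and the discount factor is $\beta\in(0,1)$. Let $c_{iu}$ be the expected one-stage cost, and write $P_{iu}V=\sum_jp_{ij}(u)V_j$. The dynamic programming operator is
$$T_i(V)=\min_{u\in U(i)}(c_{iu}+\beta P_{iu}V).$$
It satisfies
$$|T_i(V)-T_i(V')|\le\beta\max_u|P_{iu}(V-V')|\le\beta\|V-V'\|_\infty,\tag{1}$$
and its fixed point is the optimal cost-to-go vector $V^*$. A deterministic stationary policy $\pi$ has cost vector $c_\pi$ and transition matrix $P_\pi$.

The *recentering* of the problem at a vector $g$ has the same transitions and the costs $c_{iu}+\beta P_{iu}g-T_i(g)$. Its operator is $V\mapsto T(V+g)-T(g)$.

## 3 APPROXIMATIONS TO DYNAMIC PROGRAMMING

### 3.1 COMPACT REPRESENTATIONS

Let $M\in\mathbb R^{n\times m}$ have full column rank, rows $M_i$, and range $\mathcal X$. Let $v\in\mathcal X$ attain
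$$\epsilon=\min_{f\in\mathcal X}\|f-V^*\|_\infty .$$
For a distribution $\mu$, put $\langle f,g\rangle_\mu=E_\mu[fg]$ and $\|f\|_\mu^2=\langle f,f\rangle_\mu$. The ordinary Euclidean norm is $|\cdot|$.

We measure error under a prescribed distribution $\nu$ for which $\|\cdot\|_\nu$ is a norm on $\mathcal X$, and we define
$$L=\max_{0\ne f\in\mathcal X}\|f\|_\infty^2/\|f\|_\nu^2 .$$
By the theorem of Kiefer and Wolfowitz (1960), some choice of $\nu$ gives $L=m$. Lattimore, Szepesvári and Weisz (2020) use this choice to control extrapolation, and we do the same.

### 3.2 A STOCHASTIC APPROXIMATION SCHEME

States $i(t)$ are drawn independently from a distribution $\mu$, and
$$w(t+1)=w(t)-\alpha(t)\Big(M_{i(t)}w(t)-T_{i(t)}(Mw(t))\Big)M_{i(t)}^T.\tag{2}$$
Van Roy and Tsitsiklis take $\mu$ uniform and assume that, for some $\beta'<1$,
$$|Tf-Tg|\le\beta'|f-g|,\qquad\forall f,g\in\mathcal X.\tag{E}$$
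With $\nu$ uniform and $\Pi$ the Euclidean projection onto $\mathcal X$, their bound on the limit $w^*$ reads
$$\|Mw^*-V^*\|_\nu\le\frac{1+\beta}{1-\beta'}\|\Pi V^*-V^*\|_\infty .$$

We say that the iteration *fails* if $V^*=0$ and yet $\Pr(w(t)\to0)=0$ for Lebesgue-almost every $w(0)$, whenever $\alpha(t)=a/(t+1)$ with $a>0$ sufficiently small.

### 3.3 MAIN CONVERGENCE RESULTS

We use the customary step size condition.

**Assumption 1** *Each $\alpha(t)\ge0$ is determined before $i(t)$ is drawn. With probability 1, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$.*

The next assumption replaces (E).

**Assumption 2** *For every nonempty finite list of pairs $f^l\ne g^l$ in $\mathcal X$, there is a state $i$ at which*
$$\sum_l(f^l_i-g^l_i)\big(T_i(f^l)-T_i(g^l)\big)<\sum_l(f^l_i-g^l_i)^2 .$$

No distribution appears here. For a single pair the inequality always holds, by (1), at a state maximizing $|f_i-g_i|$.

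For $\rho\in[0,1)$, call $\mu$ *$(\nu,\rho)$-stabilizing* if $\mu\ge(1-\rho)\nu$ and, for all $f,g\in\mathcal X$ with $e=f-g$,
$$\langle e,\ e-(Tf-Tg)\rangle_\mu\ \ge\ \frac{1-\rho}{2}\big(\|e\|_\mu^2+\|e\|_\nu^2\big).\tag{3}$$

**Theorem 1**

*(a) Assumption 2 holds if and only if a $(\nu,\rho)$-stabilizing distribution exists for some $\rho<1$.*

*(b) Let $\mu$ be $(\nu,\rho)$-stabilizing, and let Assumption 1 hold. With probability 1, $w(t)$ converges to the unique solution $w^*$ of $Mw=\Pi_\mu T(Mw)$, where $\Pi_\mu$ is the $\mu$-orthogonal projection onto $\mathcal X$. Moreover,*
$$\|Mw^*-V^*\|_\nu\le\sqrt{1+\Big(\frac{\beta+\sqrt\rho}{1-\rho}\Big)^2}\ \epsilon\le\frac{1+\beta}{1-\rho}\,\epsilon,$$
$$\|Mw^*-V^*\|_\infty\le\Big(1+\frac{(1+\beta)\sqrt L}{1-\rho}\Big)\epsilon .$$

*(c) If Assumption 2 is violated, then for every $\mu$ the iteration fails on some one-dimensional subspace of $\mathcal X$, for the problem recentered at some $g\in\mathcal X$.*

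Under (E), inequality (3) holds with $\mu=\nu$ uniform and $\rho=\beta'$. Part (b) therefore contains the 1995 theorem, with a smaller constant and with the best approximation error $\epsilon$ in place of $\|\Pi V^*-V^*\|_\infty$.

Both (E) and (3) are preserved when we pass to a subspace or recenter at a point of $\mathcal X$. By part (c), no weaker hypothesis can provide one distribution that handles all of these problems. A particular architecture can still be stable when some of its subspaces are not, so we do not claim to subsume the interpolative or joint spectral radius results.

Part (a) is an existence statement. The next result constructs $\mu$ from a condition that is checked separately at each state.

**Theorem 2** *Suppose that a stochastic matrix $Q$, with rows $Q_i$, and a number $\theta>0$ satisfy*
$$\max_{u\in U(i)}|P_{iu}f|\le\theta\|f\|_{Q_i},\qquad\forall i\in S,\ f\in\mathcal X,\tag{4}$$
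*and that $\rho=\beta\theta<1$.*

*(a) For all costs, $\mu=(1-\rho)\sum_{t\ge0}\rho^t\nu Q^t$ is $(\nu,\rho)$-stabilizing.*

*(b) If the columns of $M$ are $\nu$-orthonormal, then with this $\mu$ and the constant step size $1/(4L)$,*
$$E\|Mw(t)-v\|_\nu^2\le\exp\Big(-\frac{(1-\rho)t}{8L}\Big)\|Mw(0)-v\|_\nu^2+5\Big(\frac{1+\beta}{1-\rho}\Big)^2\epsilon^2 .$$

*(c) Suppose there are at most $K$ actions per state, and distributions $\bar P_i$ such that $|P_{iu}f-\bar P_if|\le\eta\|f\|_\infty$ for all $i,u$ and $f\in\mathcal X$. Then some $Q$ satisfies (4) with $\theta=1+\eta\sqrt K$.*

Here $\rho$ does not depend on $\nu$, so we may take $L=m$. Then $O(m/(1-\rho))$ updates reduce the transient term by a constant factor, and the maximum norm error is $O(\sqrt m\,\epsilon/(1-\rho))$.

Condition (4) holds with $\theta=1$ for a single policy, and for stopping problems whose features vanish at the terminal state. Part (c) extends these cases to any dynamics and features for which $\eta\sqrt K<(1-\beta)/\beta$. The chain $Q$ need not be the chain of any policy.

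### 3.4 PROOFS

**Proof of Theorem 1(a).** If (3) holds, sum it over the list. The $\mu$-average of the right side minus the left side in Assumption 2 is then positive, so this difference is positive at some state.

For the converse we use a separation argument of the kind behind Pietsch's (1967) domination theorem. The polyhedra $\{f\in\mathcal X:Tf=c_\pi+\beta P_\pi f\}$ cover $\mathcal X$. Call $\pi$ *active* if its polyhedron has an interior point in $\mathcal X$. The active polyhedra have a closed dense union, so they also cover $\mathcal X$. Following the segment from $g$ to $f$, we see that
$$Tf-Tg\in\operatorname{conv}\{\beta P_\pi(f-g):\pi\text{ active}\}.\tag{5}$$

Let $\mathcal H\subset\mathbb R^n$ be the convex hull of the vectors
$$h(\pi,e)_i=e_i(e-\beta P_\pi e)_i,\qquad\pi\text{ active},\quad e\in\mathcal X,\quad\|e\|_\nu=1 .$$
This set is compact. Consider an element $\sum_la_lh(\pi_l,e^l)$ with all $a_l>0$. Choose $g^l$ interior to the polyhedron of $\pi_l$, and put $f^l=g^l+t\sqrt{a_l}\,e^l$ with $t>0$ small. Assumption 2, applied to this list, says that the element has a positive coordinate.

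Thus $\mathcal H$ is disjoint from the closed nonpositive orthant. Strict separation gives a distribution $\lambda$ and a number $\gamma>0$ with $\lambda\cdot h\ge\gamma$ on $\mathcal H$. Put $\mu=(1-\rho)\nu+\rho\lambda$. For $\rho$ near 1 we have $\mu\cdot h\ge\gamma/2$ on $\mathcal H$. By (5), the left side of (3) is then at least $\gamma\|e\|_\nu^2/2$. The right side is at most $(1-\rho)(L+1)\|e\|_\nu^2/2$, so (3) holds for $\rho$ near 1. ∎

**Proof of Theorem 1(b).** The convergence argument is standard. Let $D=\operatorname{diag}(\mu)$ and $s(w)=M^TD(Mw-T(Mw))$. This map is Lipschitz, and (3) gives a $\gamma>0$ such that
$$(w-w')^T(s(w)-s(w'))\ge\gamma|w-w'|^2 .$$
Hence $w\mapsto w-as(w)$ is a contraction for small $a>0$, and $s$ has a unique zero $w^*$. Since $M^TDM$ is invertible, $s(w)=0$ is equivalent to the projected equation.

Put $Y_t=|w(t)-w^*|^2$. For some constant $C$,
$$E[Y_{t+1}\mid\text{past}]\le(1+C\alpha(t)^2)Y_t-2\gamma\alpha(t)Y_t+C\alpha(t)^2 .$$
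Because $\sum\alpha(t)^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that $Y_t$ converges and $\sum\alpha(t)Y_t<\infty$, with probability 1. Since $\sum\alpha(t)=\infty$, the limit is zero.

For the error bounds, let $e=Mw^*-v$, $z=v-V^*$ and $b=\|e\|_\mu$. We have $\langle e,Mw^*-T(Mw^*)\rangle_\mu=0$, so (3) gives
$$\frac{1-\rho}{2}(b^2+\|e\|_\nu^2)\le\langle e,Tv-V^*\rangle_\mu-\langle e,z\rangle_\mu.\tag{6}$$
The first term on the right is at most $\beta\epsilon b$. The measure $\mu-(1-\rho)\nu$ is nonnegative, has mass $\rho$, and is dominated by $\mu$. The Cauchy–Schwarz inequality for this measure yields
$$-\langle e,z\rangle_\mu\le-(1-\rho)\langle e,z\rangle_\nu+\sqrt\rho\,\epsilon b .$$
With $B=(\beta+\sqrt\rho)/(1-\rho)$, it follows that
$$\|e+z\|_\nu^2\le\epsilon^2+2B\epsilon b-b^2\le(1+B^2)\epsilon^2 .$$
The simpler constant follows from $(1+\beta)^2-(\beta+\sqrt\rho)^2\ge1-\rho\ge(1-\rho)^2$.

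Finally, (6) gives $(1-\rho)b\|e\|_\nu\le(1+\beta)\epsilon b$. Together with $\|e\|_\infty\le\sqrt L\|e\|_\nu$, this proves the maximum norm bound. ∎

Our negative results rest on the following lemma.

**Lemma 1** *Suppose that $T(Mw)=\beta P_\pi Mw$ for $w$ near $0$. If $A=M^TD(\beta P_\pi-I)M$ is diagonalizable over the reals, with largest eigenvalue $\sigma\ge0$, then the iteration fails.*

**Proof.** Since $T(0)=0$, we have $V^*=0$. Use coordinates in which $A$ is diagonal with first entry $\sigma$. Near the origin, a step multiplies $w$ by $I+\alpha(t)A_{i(t)}$, where $E[A_{i(t)}]=A$. Take $a$ so small that these factors are invertible, $I+\alpha(t)A$ has positive diagonal, and every step of (2) is a bi-Lipschitz bijection.

Let $\Phi_t$ be the product of the first $t$ factors, and let $y_t$ be its first column divided by $\prod_{s<t}(1+\alpha(s)\sigma)$. Then
$$E|y_{t+1}|^2\le(1+C\alpha(t)^2)E|y_t|^2 .$$
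The first coordinate of $y_t$ is thus an $L^2$-bounded martingale of mean 1, and its limit is nonzero with positive probability. Hence $\Pr(\Phi_t\to0)<1$. The factors are invertible, so this is a tail event, and its probability is zero.

Fix a sample path on which $\Phi_t\not\to0$. For each $s$, the vectors driven to zero by the linear recursion started at time $s$ form a proper subspace. If $w(t)\to0$, then $w(s)$ lies in this subspace for some $s$. This confines $w(0)$ to a countable union of null sets. Fubini's theorem completes the proof. ∎

**Proof of Theorem 1(c).** Take a list violating Assumption 2 and average over $\mu$. Some pair, with difference $e\ne0$, satisfies $\langle e,Tf-Tg\rangle_\mu\ge\|e\|_\mu^2$. By (5), some active $\pi$ satisfies $\langle e,(\beta P_\pi-I)e\rangle_\mu\ge0$. Recenter at an interior point of the polyhedron of $\pi$, and apply Lemma 1 with the single feature $e$. ∎

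**Proof of Theorem 2.** (a) We have $\mu=(1-\rho)\nu+\rho\mu Q$. By (1) and (4),
$$\|Tf-Tg\|_\mu^2\le\rho^2\|e\|_{\mu Q}^2=\rho\big(\|e\|_\mu^2-(1-\rho)\|e\|_\nu^2\big).\tag{7}$$
Substituting into $\langle e,Tf-Tg\rangle_\mu\le\frac\rho2\|e\|_\mu^2+\frac1{2\rho}\|Tf-Tg\|_\mu^2$ gives (3).

(b) Put $e_t=Mw(t)-v$, $y=e_t-(T(Mw(t))-Tv)$ and $\delta=(1+\beta)\epsilon\ge\|v-Tv\|_\infty$. By (7), $\|e_t-y\|_\mu\le\|e_t\|_\mu$, which means $\|y\|_\mu^2\le2\langle e_t,y\rangle_\mu$. Orthonormality gives $|w|=\|Mw\|_\nu$ and $|M_i|^2\le L$. With $\alpha=1/(4L)$,
$$\begin{aligned}
E[\|e_{t+1}\|_\nu^2\mid\text{past}]
&\le\|e_t\|_\nu^2-2\alpha\langle e_t,y\rangle_\mu+2\alpha\delta\|e_t\|_\mu+2\alpha^2L(\|y\|_\mu^2+\delta^2)\\
&\le\|e_t\|_\nu^2-\alpha\langle e_t,y\rangle_\mu+2\alpha\delta\|e_t\|_\mu+\alpha\delta^2/2\\
&\le\Big(1-\frac{\alpha(1-\rho)}2\Big)\|e_t\|_\nu^2+\alpha\delta^2\Big(\frac2{1-\rho}+\frac12\Big).
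\end{aligned}$$
The last line uses (3) and maximizes over $\|e_t\|_\mu$. Iterating proves the claim.

(c) Concavity of the square root gives the mixing rule
$$\sum_ja_j\|f\|_{\lambda_j}\le a\|f\|_\lambda,\qquad a_j\ge0,\quad a=\sum_ja_j,\quad\lambda=\sum_j\frac{a_j}a\lambda_j.\tag{8}$$
By the Hahn–Banach theorem, $P_{iu}-\bar P_i$ agrees on $\mathcal X$ with a vector of $\ell_1$ norm at most $\eta$. Normalizing its absolute values gives a distribution $\lambda_{iu}$ with $|P_{iu}f-\bar P_if|\le\eta\|f\|_{\lambda_{iu}}$. If $\lambda_i$ is the average of these distributions over $u$, then
$$\max_u|P_{iu}f|\le\|f\|_{\bar P_i}+\eta\sqrt K\|f\|_{\lambda_i}.$$
Now apply (8). ∎

### 3.5 SHARPNESS

The constant 1 in the condition $\beta\theta<1$ cannot be increased, even if we ask only for stability of the full architecture.

**Proposition 1** *Let $n\ge8$ be divisible by 4, and put $\delta=2\pi/n$. On the cycle $\mathbb Z_n$, let action $u=\pm1$ move $j$ to $j+u$, and use the features $\phi_j=(\cos j\delta,\sin j\delta)^T$. Then (4) holds with $\theta=\cos\delta+\sin\delta$. If $\beta(\cos\delta+\frac12\sin\delta)>1$, then for every $\mu$ there are costs for which the iteration fails.*

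As $n\to\infty$, the horizon $1/(1-\beta)$ certified by Theorem 2 is thus within a factor $2+o(1)$ of the largest possible one.

**Proof.** Let $J$ be rotation by a right angle. We have
$$\phi_{j+u}=\cos\delta\,\phi_j+u\sin\delta\,J\phi_j,\qquad J\phi_j=\phi_{j+n/4},$$
so (8) gives the value of $\theta$.

For $b\in[-1,1]^n$, put $G(b)=\sum_j\mu_jb_j\phi_j\phi_j^T$ and $\Sigma=G(\mathbf 1)$. If $\Sigma$ is singular, all updates are parallel, and zero costs give failure. Otherwise define
$$A(b)=\beta\sin\delta\,\big(G(b)J^T-\tau\Sigma\big),\qquad\tau=\frac{1-\beta\cos\delta}{\beta\sin\delta}\in(0,\tfrac12).$$
For $b\in\{\pm1\}^n$, this is the matrix in Lemma 1 for the policy $b$.

Write $\Sigma^{-1/2}\phi_j=R_j(\cos\psi_j,\sin\psi_j)^T$ and $q_j=\mu_jR_j^2/2$. The identity $\Sigma^{-1/2}G(\mathbf 1)\Sigma^{-1/2}=I$ says that $q$ is a distribution under which $\cos2\psi$ and $\sin2\psi$ have mean zero. Also,
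$$\frac{\det G(b)}{\det\Sigma}=(E_q[b])^2-(E_q[b\cos2\psi])^2-(E_q[b\sin2\psi])^2 .$$
One of the choices $b=\cos2\psi$ and $b=\sin2\psi$ makes this at most $-1/4$. For that choice,
$$\det A(b)+\det A(-b)=2(\beta\sin\delta)^2\big(\det G(b)+\tau^2\det\Sigma\big)<0 .$$
Each $b_j$ multiplies a rank-one matrix, so $\det A(b)$ is affine in each $b_j$. It is therefore negative at some vertex of $[-1,1]^n$. Charge 0 for the actions of that policy and 1 for the others. Its matrix has real eigenvalues of opposite signs, and Lemma 1 applies. ∎

The error bound is also tight, up to a factor tending to 2 as $\beta\to1$, for sampling that does not depend on the costs. Take two states, the constant feature, and actions "go to 1" and "go to 2," so that $\theta=1$. Give one action the cost vector $c=(1,-1)$ and make the other prohibitively expensive. Depending on which action is cheap, $V^*=c\pm\frac\beta{1-\beta}\mathbf 1$. Both problems have $\epsilon=1$ and the same iterates, so the limiting error in one of them is at least $\beta/(1-\beta)$.

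## 4 EXAMPLES: LOCAL CONTROL ON GRIDS

Let $S=\{0,\dots,N\}^d$, where $N=k-1\ge1$. Van Roy and Tsitsiklis treat affine features and nearest-neighbor transitions, with $k\ge6/(1-\beta^2)+3$.

### 4.1 POLYNOMIALS AND ARBITRARY DYNAMICS

We allow arbitrary jumps and require only that the influence of the controller be local.

**Assumption 3** *There are a number $\ell\ge1$ and distributions $\bar P_i$ on $S$ such that, for every $i$ and $u$, the next state can be coupled with a draw from $\bar P_i$ so that their Euclidean distance is at most $\ell$.*

Nearest-neighbor transitions are the case $\bar P=I$, $\ell=1$.

Uniform sampling does not suffice in this larger class. Take $d=1$, $k$ even, zero costs and affine features, and let each state jump to the nearer endpoint. For $f(x)=x-N/2$,
$$\frac{\langle f,Pf\rangle_\mu}{\|f\|_\mu^2}=\frac{3k}{2(k+1)} .$$
The matrix in Lemma 1 is diagonal in the basis $(\mathbf 1,f)$. The iteration therefore fails for every $\beta>2/3$ and all large even $k$.

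**Theorem 3** *Let Assumption 3 hold, let $r\ge1$, and suppose that*
$$N\ge\frac{8(\ell+1)r^2}{1-\beta}.$$
*Then one matrix $Q$ satisfies (4), with $\theta=\beta^{-1/2}$, for all polynomials of total degree at most $r$. Hence Theorems 1(b) and 2 apply, with $\rho=\sqrt\beta$, to every architecture consisting of such polynomials. A step of $Q$ requires one draw from $\bar P$ and an expected $O(d+r)$ further operations.*

A draw from $\mu$ then takes one draw from $\nu$ and at most $2/(1-\beta)$ steps of $Q$ on average. For nearest-neighbor transitions, the sampler uses no information about transition probabilities or costs.

**Proof.** Put $\mathcal C=[0,N]^d$ and $\kappa=4r^2/N$, so that $\kappa(\ell+1)\le(1-\beta)/2$. Let $f$ have degree at most $r$.

*Derivatives.* We turn the classical endpoint case of Markov's inequality into a sampling rule. Let $t_j=(1-\cos(j\pi/r))/2$ for $0\le j\le r$. Lagrange interpolation gives
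$$p'(0)=\sum_ja_jp(t_j)$$
for univariate polynomials of degree at most $r$, where $a_j$ has sign $(-1)^{j+1}$. Substituting the Chebyshev polynomial $p(t)=\cos(r\arccos(1-2t))$ shows that $\sum_j|a_j|=2r^2$.

Let $x\in\mathcal C$ and $\|z\|_\infty\le1$. The points $y^\pm=\frac N2(\mathbf 1\pm z)$ lie in $\mathcal C$, and $z=(y^+-y^-)/N$. Apply the formula on the two segments from $x$ to $y^\pm$ and subtract. This gives
$$|z\cdot\nabla f(x)|\le\kappa\|f\|_{\Lambda(x,z)},\tag{9}$$
where $\Lambda(x,z)$ assigns probability $|a_j|/(4r^2)$ to each point $x+t_j(y^\pm-x)$.

Let $\Lambda$ be the Markov kernel on $\mathcal C$ obtained by taking $z$ uniform on $\{\pm1\}^d$. Squaring (9) and averaging gives $|\nabla f(x)|^2\le\kappa^2(\Lambda f^2)(x)$. Apply this to the partial derivatives of $f$ and use induction to obtain
$$|\nabla^jf(x)|^2\le\kappa^{2j}(\Lambda^jf^2)(x),$$
where the left side is the sum of squares of all $d^j$ partial derivatives of order $j$.

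*Displacements.* Taylor's formula, the Cauchy–Schwarz inequality and (8) give
$$\max_{|s|\le\ell}|f(x+s)|\le\sum_{j\ge0}\frac{(\kappa\ell)^j}{j!}\|f\|_{\Lambda^j(x)}\le\exp(\kappa\ell)\|f\|_{F(x)}.\tag{10}$$
Here $F$ applies $\Lambda$ a Poisson number of times, with mean $\kappa\ell$.

*Return to the grid.* For $y\in\mathcal C$, let $[y]$ be a nearest grid point, $z=2(y-[y])$ and $h=\kappa/2$. Let $\Lambda'(y)$ be the average of $\Lambda([y]+tz/2,z)$ over $t\in[0,1]$. Integrating (9) gives $|f(y)|\le|f([y])|+h\|f\|_{\Lambda'(y)}$. By convexity,
$$f(y)^2\le\frac{f([y])^2}{1-h}+h(\Lambda'f^2)(y).$$
Since $f$ is bounded on $\mathcal C$, iteration yields
$$|f(y)|\le(1-h)^{-1}\|f\|_{\Gamma(y)},\tag{11}$$
where $\Gamma$ applies $\Lambda'$ exactly $j$ times with probability $(1-h)h^j$ and then rounds.

*Conclusion.* Take $Q=\bar PF\Gamma$. Assumption 3, (10), (11) and Jensen's inequality give (4) with constant
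$$\frac{\exp(\kappa\ell)}{1-h}\le\exp(\kappa(\ell+1))\le\exp\Big(\frac{1-\beta}2\Big)\le\beta^{-1/2}.$$
The expected number of applications of $\Lambda$ and $\Lambda'$ is $\kappa\ell+h/(1-h)\le1$. ∎

The affine case is simpler. If $\lambda$ is uniform on the corners of the grid, then $|\nabla f|\le(2/N)\|f\|_\lambda$. By (8), condition (4) holds with $\theta=1+2\ell/N$, for a chain that either follows $\bar P$ or jumps to a random corner. For $\ell=1$, it suffices that
$$k>\frac{1+\beta}{1-\beta}.$$
This is weaker than the 1995 requirement, although the dynamics are now arbitrary.

For a distribution that must serve all costs and all architectures of degree at most $r$, the order $r^2/(1-\beta)$ cannot be improved. This follows from Theorem 1(c) and the next result.

**Proposition 2** *Let $\beta\ge0.99$, $r\ge2$ and $N\le r^2/(200(1-\beta))$. Some problem satisfying Assumption 3 with $\ell=1$ violates Assumption 2 for the space of polynomials of degree at most $r$.*

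**Proof.** Let all costs be zero. From every state, the controller moves to the origin or to the first unit vector. We use functions of the first coordinate $x$ only. Put
$$s=\min\{\lfloor r/2\rfloor,\lfloor\sqrt N\rfloor\},\qquad p(x)=\cos\big(s\arccos(1-2x/N)\big),\qquad y=\frac p2-\frac{p(0)+p(1)}4 .$$
Then $|y|\le1$ on the grid, and $y(0)=-y(1)=\tau$, where
$$\tau=\tfrac12\sin^2\big(s\arcsin N^{-1/2}\big)\in\big[s^2/(5N),\ 1/2\big].$$
In particular, $\tau/4\ge\min\{r^2/(180N),\,1/80\}\ge(1-\beta)/\beta$.

The polynomials $e^\pm=1+(\pm y-y^2)/2$ have degree at most $r$ and satisfy
$$(e^+)^2+(e^-)^2=2-\tfrac32y^2+\tfrac12y^4\le e^++e^- .$$
At every state, $T(-e^\pm)=-\beta(1+\tau(1-\tau)/2)\le-1$. The two pairs $(-e^\pm,0)$ therefore violate Assumption 2. ∎

### 4.2 QUEUING NETWORKS WITH ANY BUFFER SIZE

Because (3) is one-sided, it also gives new results under uniform sampling.

Suppose that at each stage one event $a$ occurs, with probability $q_a$, and proposes a displacement $\Delta_a\in\mathbb Z^d$. Proposals that leave the grid are ignored. Otherwise the move is accepted with a probability $u$, at cost $g_a(u)$. The controller chooses $u$ separately for each event from a finite set $U_a\subset[0,1]$. There is also an arbitrary state cost $c(x)$. This model includes admission and service rate control in networks with transfers between queues. Its operator is
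$$T_x(f)=c(x)+\beta f(x)+\sum_{a:\,x+\Delta_a\in S}q_ah_a\big(f(x+\Delta_a)-f(x)\big),$$
where $h_a(t)=\min_{u\in U_a}(g_a(u)+\beta ut)$ is nondecreasing.

Call $f$ *odd* if $f(N\mathbf 1-x)=-f(x)$. Every affine function is odd up to an additive constant, which does not affect decisions.

**Theorem 4** *In this model, let all features be odd and let $\nu$ be uniform. For every $k\ge2$, $d\ge1$ and $\beta<1$, uniform sampling is $(\nu,\beta)$-stabilizing. Under Assumption 1 the iteration converges with probability 1, and*
$$\min_{b\in\mathbb R}\|Mw^*+b\mathbf 1-V^*\|_\nu\le\frac{1+\beta}{1-\beta}\min_{w,b}\|Mw+b\mathbf 1-V^*\|_\infty .$$

**Proof.** Fix odd $f,g$ and an event $a$, and put $e=f-g$. On $S_a=\{x\in S:x+\Delta_a\in S\}$, define
$$H(x)=h_a\big(f(x+\Delta_a)-f(x)\big)-h_a\big(g(x+\Delta_a)-g(x)\big).$$
The map $x\mapsto x'=N\mathbf 1-x-\Delta_a$ is an involution of $S_a$. Oddness gives $H(x')=H(x)$ and $e(x')=-e(x+\Delta_a)$. Since $h_a$ is nondecreasing,
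$$\sum_{x\in S_a}e(x)H(x)=-\frac12\sum_{x\in S_a}\big(e(x+\Delta_a)-e(x)\big)H(x)\le0 .$$
Summing over events gives $\langle e,Tf-Tg\rangle_\nu\le\beta\|e\|_\nu^2$, which is (3).

Subtracting $(1-\beta)b$ from $c(x)$ replaces $V^*$ by $V^*-b\mathbf 1$. It leaves $w^*$ unchanged, because odd functions are orthogonal to constants. Apply Theorem 1(b) with the best $b$. ∎

Tests that require every policy to be stable cannot give this result. Consider one queue with $k\ge4$, the feature $f(x)=x-N/2$, and arrivals and services that can each be switched on or off. Let $\pi$ accept only moves away from the center. Then $\langle f,P_\pi f\rangle_\nu>\|f\|_\nu^2$, so this policy is unstable for $\beta$ near 1, and the joint spectral radius over all policies exceeds 1. Theorem 4 nevertheless gives convergence.

## 5 CONCLUSIONS

The Euclidean contraction hypothesis of Van Roy and Tsitsiklis can be replaced by a distribution-free condition, with the same update and a smaller error bound. The condition is exact when stability must extend to subspaces and recenterings. In general, finding the sampling distribution may require an optimization over all states. For polynomial architectures under local control it can be simulated directly, and for the queuing networks of Section 4.2 the uniform distribution already works.
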